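# The Cost of Subnet-Drift in D2D-Enabled Fog Learning: Near-Tight Non-Convex Round Complexity on Static Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized federated learning (SD-FL), clients run $K$ steps of local computation and device-to-device (D2D) communication, after which a server contacts a random sample of each subnet. We determine, up to factors polylogarithmic in the number $n$ of clients, how many such rounds are needed to find an $\varepsilon$-stationary point. We assume smooth non-convex local losses, bounded gradient noise, sufficiently small $\varepsilon$ and unrestricted dimension, with no bound on gradient diversity. The result holds for all $K$, all sampling rates, and every known, static, undirected network in which no subnet has more than $3n/4$ clients. The answer is an explicit function of the sizes of D2D neighborhoods, and the lower bound applies to all randomized algorithms. When the server replies only to sampled clients, progress follows a birthday law. For example, with exact gradients, sampling rate $p$ and connected subnets, the worst-case slowdown relative to centralized gradient descent is $\tilde\Theta(1+(np^2K)^{-1/3})$ after a start-up period, however small the spectral gap is. We also show that server broadcast can give a polynomial speedup, and we find the best split of a communication budget between sampling and D2D steps for worst-case connected subnets of equal size.

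## I. Introduction

In federated learning (FL), $n$ clients cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

and only client $i$ can compute stochastic gradients of $f_i$. Device-server (DS) links are expensive in fog networks, while D2D links between nearby clients are cheap. SD-FL [1], [3] therefore places $K$ D2D steps between consecutive global aggregations and lets only a fraction $p$ of the clients contact the server.

### A. Semi-Decentralized FL and the Cost of Subnet-Drift

Between aggregations, each subnet is pulled towards its own data. Chen, Wang and Brinton [1] corrected this *subnet-drift* with a gradient tracking method, SD-GT, that needs no bound on gradient diversity. They then selected $p$ and $K$ by optimizing their convergence bound. The improved bound in their journal version [2] is

$$\mathcal O\left(\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{nK\varepsilon^2}+\frac{1+\sigma/(\varepsilon\sqrt K)}{p^2q}\right]\right)\tag{2}$$

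rounds. Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $q$ the spectral gap of the subnets.

In (2), sparse sampling and poor connectivity multiply each other, and a larger $K$ brings no gain when gradients are exact. Yet the purpose of SD-FL is to replace DS traffic by D2D traffic. An upper bound for one method cannot tell us how far that replacement can go. We therefore ask:

> *For a given network, sampling rates and number of D2D steps, how many global rounds does the best algorithm need?*

One feature of the protocol in [1] is decisive. A sampled client uploads first and receives the model afterwards, and the next sample is independent. Feedback on a new model therefore needs *two* samples that land within D2D reach of each other. On a path, $t$ rounds produce about $(npt)(pKt^2)$ such pairs, so the first one appears after about $(np^2K)^{-1/3}$ rounds. We show that, with exact gradients, this is the amortized cost of a gradient step, although hearing from every client can take much longer.

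### B. Outline and Summary of Contributions

- We propose semi-decentralized nested tracking (SD-NT). It needs no gradient diversity bound and sends at most two vectors per message. It uses knowledge of the static D2D graph (Sec. III).
- We prove that the optimal number of rounds is $\tilde\Theta(\tau+\Psi L\Delta/\varepsilon^2)$, for explicit quantities $\tau$ and $\Psi$. The lower bound requires high dimension, $L\Delta/\varepsilon^2$ above a constant, and no subnet larger than $3n/4$. The result covers both replies to sampled clients and broadcast replies (Sec. IV-B).
- For the protocol of [1] with equal subnets and a common sampling rate, we obtain the optimal worst-case dependence on $(p,q,K)$ up to logarithms. With $\nu=\sigma^2/(nK\varepsilon^2)$, the bracket in (2) becomes
$$1+\nu+\min\left\{\frac1{(np^2K)^{1/3}}+\Big(\frac{\nu}{p^2K^2}\Big)^{1/5},\ \frac1{K\sqrt q}\right\}.$$
  For worst-case connected subnets, an equal split of the budget between DS and D2D traffic is near-optimal at every noise level (Sec. IV-C).
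- We evaluate the formula on standard topologies and obtain polynomial separations between the two kinds of server reply (Sec. V).

## II. Related Works

**Semi-decentralized FL.** The analyses in [3], [4] assume bounded heterogeneity. SD-GT [1], [2] removes that assumption, as SCAFFOLD [7] does on a star. Its guarantees concern the server model averaged over the sampling randomness, whereas ours concern a point that the server actually holds. PISCO [6] combines tracking with randomly timed global averaging.

Rodio et al. [5] compare the *sampled-to-sampled* (S2S) reply of [1] with the *sampled-to-all* (S2A) reply of [3], for one SGD scheme under bounded heterogeneity. These works bound the performance of particular methods. We compare the best methods that each protocol permits.

**Lower bounds.** Carmon et al. [8] introduced the chain constructions used for non-convex lower bounds, and Arjevani et al. [9] slowed such chains with Bernoulli noise. Splitting a chain between machines goes back to [10], and reasoning about the causal past of a query to [11]. Lu and De Sa [12] treat worst-case decentralized graphs, and Tyurin [13] treats fixed graphs with bandwidth limits. Neither model has random server contacts.

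Peng, Tang and Jia [14] proved the tight $\sqrt n$ dependence for individually smooth finite sums by spreading each hidden direction over many components. Our hard instance uses all of these ideas, and we prove its properties in full.

**Variance reduction and graph tools.** Our outer loop combines the normalized steps of SPIDER [15] with nested differences [16] arranged in a binary tree [17]. The lower bound uses ball growing [18]. Neighborhood sizes also govern information dissemination in hybrid networks [19]. The new ingredients here are the two-contact estimator, the index $\Psi$, and the proof that this index is necessary on each network.

## III. Proposed Method

### A. Network Model and Timescales

The clients are partitioned into subnets $\mathcal C_1,\dots,\mathcal C_S$ of sizes $m_s$, with $n\ge2$. D2D links form a fixed undirected graph with no edges between subnets. A subnet need not be connected. We write $B(i,R)$ for the set of clients within $R$ hops of $i$.

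A *round* begins with $K\ge1$ *slots*. In each slot, every client may compute one stochastic gradient and then exchange messages with its neighbors. At the end of the round, $h_s\ge1$ clients are drawn uniformly without replacement from each subnet, independently across subnets and rounds. They upload to the server. The server then replies either to them alone (S2S) or to all clients (S2A).

Let $p_i=h_s/m_s$ for $i\in\mathcal C_s$. Let $a$ be the number of sampled contacts in a round trip, so $a=2$ for S2S and $a=1$ for S2A. For an integer delay $t\ge1$, define

$$b_i(t)=|B(i,Kt)|,\qquad \pi_i(t)=\min\{1,\ p_i\,t\,b_i(t)\}.$$

Up to constants, $\pi_i(t)$ is the probability that $t$ rounds sample a client within $Kt$ hops of $i$. The *contact times* are

$$\tau_i=\min\{t:\pi_i(t)=1\},\qquad \tau=\max_i\tau_i\le n.$$

With $\nu=\sigma^2/(nK\varepsilon^2)$, put

$$\alpha_i(t)=\frac{\mathbf 1[t<\tau_i]}{p_i\,t\,\pi_i(t)^{a-1}},\qquad \beta_i(t)=\frac{\nu}{t\,\pi_i(t)^a}.$$

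The **drift index** $\Psi$ is the least $u\ge1$ such that

$$\frac1n\sum_{i=1}^n\min\left\{\frac tu,\ \frac{t^2\alpha_i(t)}{nu^2}+\beta_i(t)\right\}\le1\quad\text{for all integers }t\ge1.\tag{3}$$

To interpret (3), suppose that the model moves by $\varepsilon/L$ every $u$ rounds. Over $t$ rounds, the server can ignore the change in a client's gradient and accept a bias, which is the first entry of the minimum. It can instead estimate that change and accept sampling variance and gradient noise, which form the second entry.

The index satisfies

$$\max\{1,\nu/2\}\le\Psi\le\max\{\tau,\nu\}.\tag{4}$$

For the first inequality, take $t=\lfloor\Psi\rfloor+1$ and use $\beta_i(t)\ge\nu/t$. For the second, let $u=\max\{\tau,\nu\}$. The first entry is at most one when $t\le u$, and the second equals $\nu/t\le1$ when $t>u$.

### B. Learning Model

Set $J=\lceil\log_2\tau\rceil$ and $\Lambda=10^4(J+1)$. The basic operation, $\mathrm{Poll}(t,x,x')$, estimates $\nabla f(x)-\nabla f(x')$.

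**Cell formation.** A client is *skipped* if the first entry attains its minimum in (3) at $u=\Psi$. Among the other clients, those with $\tau_i\le t$ form the *covered class*. The rest are divided into classes by the value of $\lfloor\log_2b_i(t)\rfloor$.

For each class, choose a maximal set of its members at pairwise distances greater than $2Kt$, called centers. Assign every client within $2Kt$ hops of a center to the nearest center, breaking ties by index. This produces disjoint *cells*, which may include clients outside the class as relays.

The cells cover the class by maximality. The cell of center $c$ contains $B(c,Kt)$. A shortest path from a client to its center stays in the cell, so each cell has a spanning tree of depth at most $2Kt$.

**In-subnet updates.** The uncovered classes go through three stages.

1. *Download.* For each class in turn, the server sends $(x,x')$ to all sampled clients for $t$ rounds. Every cell that was reached then floods the pair along its tree, in $4t$ rounds. Under S2A, every cell is reached.
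2. *Compute.* Each client reached through a cell of its own class estimates $\nabla f_i(x)-\nabla f_i(x')$, using $\Lambda Kt$ stochastic gradients at each point. All classes do this in parallel.
3. *Upload.* For each class in turn, every reached cell $C$ sums the estimates of its class members and distributes the sum $\hat G_C$ along its tree, in $4t$ rounds. For the next $t$ rounds, its sampled clients upload $\hat G_C$.

Messages carry the delay, class and starting round. A client that receives nothing stays idle.

**Global aggregation.** For $C\subseteq\mathcal C_s$, let $\lambda_C=t|C|h_s/m_s$. Let $X_C$ and $Y_C$ be the numbers of samples in $C$ during its download and upload windows, each divided by $\lambda_C$. Under S2A, set $X_C=1$.

The covered class runs the same stages separately, with windows of $t\lceil\ln4n\rceil$ rounds. The server repeats this run until one attempt delivers the sums of all its cells, and sets $X_C=Y_C=1$ for them. The result, summed over the cells of all classes, is

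$$\mathrm{Poll}(t,x,x')=\frac1n\sum_CX_CY_C\hat G_C.\tag{5}$$

The operation $\mathrm{Refresh}(x)$ estimates $\nabla f(x)$ itself. It runs the covered-class procedure at the single point $x$, with $t=\max\{\tau,\lceil\Psi\rceil\}$ and no skipped clients.

**Algorithm 1: SD-NT**

1. Set $x^0=0$, $\gamma=\varepsilon/(\Lambda L)$ and $N=\lceil24\Delta/(\gamma\varepsilon)\rceil$.
2. For $k=0,\dots,N-1$:
   - If $2^J$ divides $k$, set $g^k=\mathrm{Refresh}(x^k)$.
   - Otherwise, let $2^j$ be the largest power of two dividing $k$, and set
   $$g^k=g^{k-2^j}+\mathrm{Poll}\big(2^j\lceil\Psi\rceil,\ x^k,\ x^{k-2^j}\big).$$
   - Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, with no move if $g^k=0$.
3. Output a uniformly random point among $x^0,\dots,x^{N-1}$.

### C. Connection with Existing Methods

**Case 1: Full participation.** Here $\tau=1$ and every step is a refresh. SD-NT is normalized minibatch SGD.

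**Case 2: No D2D links, with broadcast.** Cells are single clients, and SD-NT is a nested variance reduction method in the style of [16].

In general, SD-NT keeps one tracking term for each dyadic timescale, all at the server. SD-GT keeps one for each communication layer, at the clients.

## IV. Analysis and Optimization

We state the assumptions, prove the two bounds, and then optimize the system parameters. Supporting lemmas are in the Appendix. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\tilde\Theta$ hides powers of $\log n$ only.

### A. Convergence Analysis Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** A query by client $i$ at $x$ uses fresh independent randomness. It returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

**Assumption 3 (No dominant subnet).** Every subnet has $m_s\le3n/4$.

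Only the lower bound uses Assumption 3. It ensures that learning has to pass through the server.

Let $T^\star$ be the least $T$ with the following property. In every dimension, some algorithm lets the server output after $T$ rounds a point with $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$, on every instance satisfying Assumptions 1 and 2. Algorithms know the network and all parameters. They may share randomness, query arbitrary points and send messages of any size. Write $N_0=L\Delta/\varepsilon^2$.

### B. Convergence Analysis Results

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for S2S or S2A and $N_0\ge1$,*

$$T^\star\lesssim\tau\log n+\Psi N_0\log^3n.$$

*SD-NT attains this bound with at most two vectors and $\mathcal O(1)$ integers per message.*

*Proof.* A poll at level $j$ has $L\|x^k-x^{k-2^j}\|\le2^j\varepsilon/\Lambda$ and delay at least $2^j\Psi$. By Lemma 2, conditionally on the past, every poll or refresh has bias at most $\varepsilon/\Lambda$ and variance at most $22\varepsilon^2/\Lambda$.

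Unrolling the recursion writes $g^k$ as one refresh plus at most $J$ polls. Their targets telescope to $\nabla f(x^k)$. Their centered errors are martingale differences, hence orthogonal. Thus $e^k=g^k-\nabla f(x^k)$ satisfies

$$\mathbb E\|e^k\|\le\frac{J\varepsilon}\Lambda+\varepsilon\sqrt{\frac{22(J+1)}\Lambda}\le\frac\varepsilon{20}.$$

Smoothness gives

$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|e^k\|+L\gamma^2/2,$$

also when $g^k=0$. Summing over $k$, we obtain

$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\gamma N}+\frac\varepsilon{10}+\frac\varepsilon{2\Lambda}\le\frac\varepsilon6.$$

There are at most $N/2^j$ polls at level $j$ and at most $1+N/2^J$ refreshes. By Lemma 2, the expected number of rounds is at most a constant times

$$\big[NJ\Psi+(1+N/2^J)(\tau+\Psi)\big]\log n\lesssim\tau\log n+\Psi N_0\log^3n.$$

Stop the algorithm at six times the bound on this expectation. By Markov's inequality, stopping early and returning a gradient larger than $\varepsilon$ each have probability at most $1/6$. ∎

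**Theorem 2 (Lower bound).** *Let Assumption 3 hold and let $N_0$ exceed a sufficiently large absolute constant. For S2S or S2A,*

$$T^\star\gtrsim\tau+\frac{\Psi N_0}{\log^2n}.$$

*Hence $T^\star=\tilde\Theta(\tau+\Psi L\Delta/\varepsilon^2)$ on every such network.*

*Proof.* Divide the subnets into two sides $V_1,V_2$ with at least $n/4$ clients each. To do so, take one subnet of size at least $n/4$ if there is one, and otherwise add subnets until this size is reached.

The main tool is Lemma 5. It takes disjoint groups $A_z\subseteq V_1$ and sets

$$w=\frac1n\Big(\sum_z|A_z|^2\Big)^{1/2},\qquad \rho=\min\Big\{1,\frac{C_1\varepsilon^2}{w^2\sigma^2}\Big\},\tag{6}$$

where $C_1\ge1$ is an absolute constant and $\rho=1$ if $\sigma=0$. Each query is marked independently with probability $\rho$. A *round trip* of a group, defined in Appendix A, needs a marked query that lies between a nearby download and a nearby upload. If every group completes a round trip in a window of length $t'$ with probability at most $1/4$, and $wN_0\ge C_2$, the lemma gives

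$$T^\star\gtrsim(t'+1)\,wN_0.\tag{7}$$

*Step 1: Baseline bounds.* Take the single group $V_1$, so $w\ge1/4$. Its round-trip probability is at most $\rho nKt'$, which is at most $1/4$ for $t'=\lfloor\nu/(64C_1)\rfloor$. Together with Lemma 3, this yields

$$T^\star\gtrsim\tau+(1+\nu)N_0.\tag{8}$$

We may therefore assume $\Psi>2$. Then (3) fails for $u=\Psi/2$ at some delay $t$. If $t\ge\tau$, the failure reads $\min\{t/u,\nu/t\}>1$. This gives $u<\nu$, and (8) suffices. Assume from now on that $t<\tau$.

*Step 2: A set of slow clients.* Use $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ and swap the sides if needed. One of the sums

$$\sum_{i\in V_1}\min\Big\{\frac tu,\beta_i(t)\Big\},\qquad\sum_{i\in V_1}\min\Big\{\frac tu,\frac{t^2\alpha_i(t)}{nu^2}\Big\}$$

exceeds $n/4$. Let $H=\sum_{k\le n}1/k$. For some $k$, the $k$th largest term of that sum is at least $n/(4kH)$. Let $A$ be the clients with the $k$ largest terms. Then

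$$tk/n\ge u/(4H).\tag{9}$$

*Step 3: The first sum.* Here $\pi_i(t)^a\le4kH\nu/(nt)$ on $A$. Use $A$ as the only group, so $w=k/n$. For a fixed query, the mark, the earlier download and the later upload are independent. For $t'\le t$, a union bound over queries bounds the round-trip probability by

$$\rho Kt'\sum_{i\in A}\pi_i(t)^a\le4C_1H\,t'/t.$$

This is at most $1/4$ for $t'=\lfloor t/(16C_1H)\rfloor$. By (9), $(t'+1)w\gtrsim u/\log^2n$.

*Step 4: The second sum.* Here every $i\in A$ has $t<\tau_i$ and

$$\alpha_i(t)\ge\alpha:=\frac{n^2u^2}{4kHt^2}.$$

Set $t'=\lfloor t/(32\log_2n)\rfloor$ and apply Lemma 6 with $R=Kt'$. It gives disjoint sets $Q\subseteq V_1$ of total size at least $k/4$. The $R$-neighborhood $Q^+$ of each satisfies $|Q^+|\le4|Q|$ and $Q^+\subseteq B(i,Kt)$ for some $i\in A$.

A round trip of $Q$ needs samples in $Q^+$ in $a$ distinct rounds. Since $p_it|Q^+|\le\pi_i(t)<1$, its probability is at most

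$$(p_it'|Q^+|)^a\le p_it'|Q^+|\,\pi_i(t)^{a-1}\le\frac{t'}t\min\Big\{1,\frac{4|Q|}\alpha\Big\}.$$

Make each $Q$ of size at least $\alpha$ a group. Pack the others into groups with sizes in $[\alpha,2\alpha)$, leaving at most one smaller group. Every group has round-trip probability at most $8t'/t\le1/4$.

Either the leftover group has at least $k/8$ clients, or the other groups together do. Hence $\sum_z|A_z|^2\ge\min\{k^2,\alpha k\}/64$. By (9) and the definition of $\alpha$,

$$tw\ge\frac18\min\Big\{\frac u{4H},\frac u{2\sqrt H}\Big\}.$$

Again $(t'+1)w\gtrsim u/\log^2n$.

*Step 5: Conclusion.* If $wN_0\ge C_2$, apply (7). Otherwise $(t'+1)wN_0\le C_2\tau$, and (7) follows from (8). In both cases $T^\star\gtrsim\Psi N_0/\log^2n$. ∎

The index has a closed form when neighborhoods grow regularly.

**Corollary 1 (Polynomial growth).** *Suppose that all sampling rates equal $p$. Suppose also that $c_1\min\{m_s,R^D\}\le|B(i,R)|\le c_2R^D$ for all $s$, all $i\in\mathcal C_s$ and all integers $R\ge1$. With constants depending on $c_1,c_2,D$, we have $\tau\asymp1+(pK^D)^{-1/(D+1)}$ and*

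$$\Psi_{\rm S2S}\asymp1+\nu+\Big(\frac1{np^2K^D}\Big)^{\frac1{D+2}}+\Big(\frac\nu{p^2K^{2D}}\Big)^{\frac1{2D+3}},$$

$$\Psi_{\rm S2A}\asymp1+\nu+\frac1{\sqrt{np}}\Big(\frac1{pK^D}\Big)^{\frac1{2D+2}}+\Big(\frac\nu{pK^D}\Big)^{\frac1{D+2}}.$$

*The upper estimates use only the lower bound on $|B(i,R)|$.*

*Proof.* Let $t_1=(pK^D)^{-1/(D+1)}$. Since $pm_s\ge1$, we have $\pi_i(t)\asymp\min\{1,(t/t_1)^{D+1}\}$ and $\tau_i\asymp1+t_1$.

Condition (3) is automatic for $t\le u$. Let $t>u$, with $u$ above a large constant. Then $t<\tau_i$ implies $t\lesssim t_1$, and so

$$\frac{t^2\alpha_i(t)}{nu^2}\lesssim\begin{cases}(np^2K^Du^{D+2})^{-1},&a=2,\\ t_1/(npu^2),&a=1,\end{cases}\qquad \beta_i(t)\lesssim\frac\nu u+\frac{\nu}{(pK^D)^au^{1+a(D+1)}}.$$

These bounds give the upper estimates.

Conversely, for each $t>\Psi$, some client must have second entry at most one in (3) at $u=\Psi$. Taking $t=\lfloor\Psi\rfloor+1$ gives both terms containing $\nu$. If this $t$ is at least $\min_i\tau_i$, then $\Psi\gtrsim1+t_1$, which dominates the remaining term because $np\ge1$. Otherwise the remaining term follows from the same $t$ when $a=2$, and from $t=\min_i\tau_i-1$ when $a=1$. ∎

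As in [1], say that a subnet has *gap at least $q$* if it supports a doubly stochastic matrix $W_s$ with $\|W_s-\mathbf 1\mathbf 1^\top/m_s\|_2^2\le1-q$.

**Corollary 2 (Worst-case dependence on $p,q,K$).** *Consider S2S with $S\ge2$ subnets of equal size $m$ and a common sampling rate $p$. Put*

$$\Phi=(np^2K)^{-1/3}+\big(\nu/(p^2K^2)\big)^{1/5}.$$

*(i) Connected subnets satisfy $\Psi\lesssim1+\nu+\Phi$ and $\tau\lesssim1+(pK)^{-1/2}$. Paths attain both bounds.*

*(ii) Over networks whose subnets have gap at least $q\in(0,1]$,*

$$1+\nu+\min\Big\{\Phi,\frac1{K\sqrt q}\Big\}\lesssim\max\Psi\lesssim1+\nu+\min\Big\{\Phi,\frac{\log n}{K\sqrt q}\Big\}.$$

*Proof.* Part (i) is Corollary 1 with $D=1$, since connectivity gives $|B(i,R)|\ge\min\{m,R\}$.

For the upper bound in (ii), the matrix $W_s^\top W_s$ joins only clients within two hops. Its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-q]$. A Chebyshev polynomial of degree $\mathcal O(\log n/\sqrt q)$ in this matrix is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm, so all its entries are positive. The diameter is therefore $\mathcal O(\log n/\sqrt q)$, as in [20]. Hence $\tau\lesssim1+\log n/(K\sqrt q)$, and we apply (4) and (i).

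For the lower bound, let $\ell=\lfloor(10q)^{-1/2}\rfloor$. If $\ell<16$, use cliques and (4). Otherwise divide each subnet into $\lceil m/\ell\rceil$ paths of nearly equal size, and join one end of each path in a clique.

Let $P$ be the Laplacian of the paths. Let $P'$ be the projector that centers the values on the joined ends and is zero elsewhere. If $\bar x$ is the mean of $x$ over those ends, Cauchy–Schwarz along each path gives

$$\sum_i(x_i-\bar x)^2\le2\ell^2x^\top(P+P')x.$$

Thus $W_s=I-(P+P')/5$ is doubly stochastic and positive semidefinite, with gap at least $1/(10\ell^2)\ge q$.

If $\ell\ge m$, the subnet is one path and (i) applies. Otherwise the paths have sizes in $[\ell/2,\ell]$. At least a quarter of the clients then satisfy $\pi_i(t)\le3pKt^2$ whenever $Kt\le\ell/4$.

Take $t=\lfloor4\Psi\rfloor+1$. If $Kt>\ell/4$, then $\Psi\gtrsim1/(K\sqrt q)$. If not, one of these clients has second entry at most $4$ in (3). Its $\beta$ term gives $\Psi^5\gtrsim\nu/(pK)^2$. Either its $\alpha$ term gives $\Psi^3\gtrsim1/(np^2K)$, or $3pKt^2\ge1$, which implies the same bound. So $\Psi\gtrsim\Phi$, and (4) supplies the term $1+\nu$. ∎

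In particular, $pK\ge1$ gives the full-participation complexity $\tilde\Theta((1+\nu)N_0)$ on *all* connected subnets. This threshold cannot be lowered in general: on paths with $\nu=1$, we have $\Psi\gtrsim(pK)^{-2/5}$.

### C. Learning-Efficiency Co-Optimization

With a common sampling rate, the communication cost of a round in [1] is proportional to $p+\delta K$, where $\delta>0$ is the relative price of a D2D step. We can now optimize the complexity itself under this cost.

**Corollary 3 (Equal split).** *Consider S2S with $S\ge2$ connected subnets of size $m$, a common sampling rate, and $N_0$ as in Theorem 2. Fix a per-round budget $E\ge2\max\{1/m,\delta\}$, and set*

$$E_\star=\frac{\delta\sigma^2}{n\varepsilon^2}+\Big(\frac\delta n\Big)^{1/3}+\Big(\frac{\delta^3\sigma^2}{n\varepsilon^2}\Big)^{1/5}.$$

*Then*

$$\min_{p+\delta K\le E}\ \max_{\text{topologies}}T^\star=\tilde\Theta\Big(\frac{\sqrt\delta}E+\Big(1+\frac{E_\star}E\Big)N_0\Big).$$

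*This order is attained by $h_s=\min\{m,\lfloor Em/2\rfloor\}$ and $K=\lfloor E/(2\delta)\rfloor$.*

*Proof.* Apply Theorems 1 and 2 with Corollary 2(i). After substituting $\nu=\sigma^2/(nK\varepsilon^2)$, every term is non-increasing in $p$ and $K$. The constraints $p\le E$ and $K\le E/\delta$ give the lower bound.

The stated choice has $K\ge E/(4\delta)$, and either $p\ge E/4$ or $p=1$. In the first case it matches the lower bound term by term. In the second, $\tau=1$ and (4) applies. ∎

Apart from start-up, the total cost is $\tilde\Theta((E+E_\star)N_0)$. Raising the budget up to $E_\star$ therefore shortens training proportionally at essentially no extra total cost. Beyond $E_\star$, it adds cost without reducing the leading term in the number of rounds.

## V. Evaluation on Standard Topologies

This evaluation is analytical. Take two equal subnets, one sample from each, $K=1$ and exact gradients. Corollary 1 and (4) give the following orders. The last column is the bracket in (2) for Metropolis weights.

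| Subnet | $\tau$ | $\Psi$, S2S | $\Psi$, S2A | Bound of [2] |
|---|---|---|---|---|
| No links | $n$ | $n^{1/2}$ | $n^{1/2}$ | not applicable |
| Path | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^4$ |
| Square grid | $n^{1/3}$ | $n^{1/4}$ | $n^{1/6}$ | $n^3$ |
| Clique | $1$ | $1$ | $1$ | $n^2$ |

Collecting a full gradient at every step costs about $\tau$ rounds per step, which is polynomially suboptimal in the first three rows. Broadcast gives no polynomial gain without D2D links or on cliques, but it does on paths and grids.

The gain does not require broadcast if the server is allowed to repeat earlier samples. It can then reuse each download sample for the corresponding upload window and set $X_C=1$. Every cell that uploads has received the query points, so the proof of Theorem 1 applies with $a=1$.

## VI. Conclusion

We characterized the non-convex round complexity of SD-FL on known, static, undirected networks without a dominant subnet. The upper and lower bounds differ by a factor $\mathcal O(\log^5n)$. Sampling and D2D steps substitute for each other, and neighborhood sizes determine the exchange rate.

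Our method routes along local trees. We have not shown that a method restricted to a fixed gossip matrix attains the same bounds. Time-varying graphs and the remaining logarithms are also left open.

## Appendix

### A. Notation

For a random vector, $\mathrm{Var}\,Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Round trips.** Mark each (client, slot) pair independently with probability $\rho$. Let $t'\ge0$ be an integer. A set $A$ *completes a round trip* in the window $[r,r+t']$ if some $i\in A$ has a marked slot in a round $r'\in\{r+1,\dots,r+t'\}$ such that:

- a client of $B(i,Kt')$ is sampled in one of the rounds $r',\dots,r+t'$; and
- under S2S, a client of $B(i,Kt')$ is also sampled in one of the rounds $r,\dots,r'-1$.

The probability of this event does not depend on $r\ge1$.

**The chain.** Fix a smooth non-increasing function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth odd function $\varphi$ with $\varphi(y)=y$ on $[-1,1]$ and $0\le\varphi'\le1$, which is constant on $[2,\infty)$.

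The variable $x$ has blocks $x_1,\dots,x_{2M}$, and block $j$ consists of vectors $x_{j,z}\in\mathbb R^{d'}$. Take unit vectors $v_{j,z}\in\mathbb R^{d'}$ and weights $\theta_{j,z}\ge0$ with $\sum_z\theta_{j,z}^2=1$. Put $\Theta_j=(\theta_{j,z}v_{j,z})_z$ and $y_{j,z}=\langle v_{j,z},x_{j,z}\rangle$. Define the *gates*, the *links* and the chain by

$$\Gamma_0=1,\qquad\Gamma_j(x)=\chi(\|x_j-\Theta_j\|),\qquad U_{j,z}(x)=-\Gamma_{j-1}(x)\,\varphi(y_{j,z}),$$

$$F(x)=\tfrac12\|x\|^2+\sum_{j,z}\theta_{j,z}U_{j,z}(x).$$

The gradient and Hessian of each link are bounded in norm by an absolute constant $G_0$. Link $U_{j,z}$ is *active* at $x$ if $\Gamma_{j-1}(x)>0$. An inactive link has zero gradient.

### B. Supporting Lemmas

**Lemma 1 (Sampling).** *Take disjoint cells $C$, each inside a subnet, and fixed vectors $G_C$. Let $Y_C$ be the number of samples in $C$ over $t$ rounds, divided by $\lambda_C$. Then*

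$$\mathbb EY_C=1,\qquad\mathrm{Var}\sum_CY_CG_C\le\sum_C\frac{\|G_C\|^2}{\lambda_C},\qquad\mathbb EY_C^2\le1+\frac1{\lambda_C}.$$

*Proof.* The mean is immediate. The sum of vectors $\xi_i$ over a uniform $h$-subset of $m>1$ clients has variance

$$\frac{h(m-h)}{m(m-1)}\sum_i\|\xi_i-\bar\xi\|^2\le\frac hm\sum_i\|\xi_i\|^2.$$

For $m=1$ the variance is zero. Take $\xi_i=G_C/\lambda_C$ on $C$ and zero outside the cells, and add over the independent subnets and rounds. The last claim is the case of a single cell. ∎

**Lemma 2 (Polling).** *If $L\|x-x'\|\le r$, then $\mathrm{Poll}(t,x,x')$ has bias at most $r\Psi/t$ and variance at most $4(r\Psi/t)^2+18\varepsilon^2/\Lambda$. It takes $\mathcal O(t\log n)$ rounds in expectation. A refresh is unbiased, has variance at most $2\varepsilon^2/\Lambda$, and takes $\mathcal O((\tau+\Psi)\log n)$ rounds in expectation.*

*Proof.* By (3), at most $n\Psi/t$ clients are skipped, and the set $I$ of the other clients satisfies

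$$\frac1{n^2}\sum_{i\in I}\alpha_i(t)\le\frac{\Psi^2}{t^2},\qquad\frac1n\sum_{i\in I}\beta_i(t)\le1.\tag{10}$$

The variables $X_C$ and $Y_C$ are independent with mean one. Only skipped clients therefore contribute bias, each at most $r/n$.

Consider an uncovered class. Let $n_C$ be the number of its members in $C$, and let $G_C$ be the sum of their exact gradient differences. Then $\|G_C\|^2\le r^2n_C|C|$. Each such member $i$ has $|C|\ge b_i(t)/2$, and hence $\lambda_C\ge\pi_i(t)/2$.

Under S2S, condition on the $X_C$ and apply Lemma 1 twice:

$$\mathrm{Var}\sum_CX_CY_CG_C\le\sum_C(\mathbb EX_C^2+1)\frac{\|G_C\|^2}{\lambda_C}\le r^2\sum_i\frac{2+2/\pi_i(t)}{p_it}\le4r^2\sum_i\alpha_i(t).$$

Here $i$ ranges over the class. Under S2A, one application gives $r^2\sum_i\alpha_i(t)$. Different classes use independent samples, and the covered class has no sampling error. By (10), the sampling variance of (5) is at most $4(r\Psi/t)^2$.

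Given the samples, the clients' gradient errors are independent and centered, each with variance at most $2\sigma^2/(\Lambda Kt)$. The weight of client $i$ has second moment at most $(3/\pi_i(t))^a$. These errors therefore add at most

$$\frac1{n^2}\sum_{i\in I}\frac{18\sigma^2}{\Lambda Kt\,\pi_i(t)^a}=\frac{18\varepsilon^2}{\Lambda n}\sum_{i\in I}\beta_i(t)\le\frac{18\varepsilon^2}\Lambda.$$

There are $\mathcal O(\log n)$ uncovered classes and $\Lambda=\mathcal O(\log n)$, so these classes take $\mathcal O(t\log n)$ rounds. A covered cell has $\lambda_C\ge1$. A window of $t\lceil\ln4n\rceil$ rounds misses it with probability at most $1/(4n)$. Each attempt for the covered class thus succeeds with probability at least $1/2$, and lasts $\mathcal O(t\log n)$ rounds.

In a refresh all weights equal one. Its variance is at most $\nu\varepsilon^2/(\Lambda t)\le2\varepsilon^2/\Lambda$ by (4). ∎

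**Lemma 3 (Start-up).** *If $N_0\ge2$, then $T^\star\ge\tau/5$.*

*Proof.* Choose $i$ with $\tau_i=\tau$. In dimension one, give every client the loss $Lx^2/2$, add $\pm2n\varepsilon x$ at client $i$, and use exact gradients. The initial gap is $2\varepsilon^2/L\le\Delta$. No point is $\varepsilon$-stationary for both signs.

If $T\le(\tau-1)/4$, the probability of sampling $B(i,KT)$ within $T$ rounds is less than $1/4$. Without such a sample, the output does not depend on the sign. The two success probabilities then sum to at most $5/4<4/3$. So the integer $T^\star$ exceeds $(\tau-1)/4$, which gives the claim. ∎

**Lemma 4 (Chain).** *We have $F(0)-\inf F\le M$. There is an absolute constant $c_0>0$ such that $\Gamma_{2M}(x)<1$ implies $\|\nabla F(x)\|\ge c_0$.*

*Proof.* We have $F(0)=0$. Since $|\varphi(y)|\le|y|$, Cauchy–Schwarz gives $F(x)\ge\sum_j(\|x_j\|^2/2-\|x_j\|)\ge-M$.

Let $j$ be the first index with $\Gamma_j(x)<1$. Then $\Gamma_{j-1}(x)=1$ and $\|x_j-\Theta_j\|>1/4$. Let $e$ be the unit vector along $x_j-\Theta_j$. Put $\omega=\sum_z\theta_{j+1,z}\varphi(y_{j+1,z})$, with $\omega=0$ if $j=2M$. Then

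$$\nabla_jF=x_j-\big(\theta_{j,z}\varphi'(y_{j,z})v_{j,z}\big)_z+\omega\,\big|\chi'(\|x_j-\Theta_j\|)\big|\,e.$$

For $\theta\in[0,1]$, we have $(y-\theta\varphi'(y))(y-\theta)\ge(y-\theta)^2/2$. This is immediate for $y\ge-1$, and for $y<-1$ it follows from $|y|\ge|y-\theta|/2$. Adding the components orthogonal to the $v_{j,z}$, we get

$$\langle\nabla_jF,e\rangle\ge\tfrac12\|x_j-\Theta_j\|+\omega|\chi'|\ge\tfrac18+\omega|\chi'|.$$

If $\omega\ge-1/(16\|\chi'\|_\infty)$, this is at least $1/16$.

Otherwise $\omega$ is negative. Since $\varphi$ is $1$-Lipschitz and $\varphi(\theta)=\theta$, we have $\omega\ge1-\|x_{j+1}-\Theta_{j+1}\|$. It follows that $\nabla\Gamma_{j+1}(x)=0$. The derivative of $F$ along $v_{j+1,z}$ is then at most $y_{j+1,z}$. Writing $y^-=\max\{-y,0\}$, we conclude that

$$\|\nabla F\|\ge\Big(\sum_z(y^-_{j+1,z})^2\Big)^{1/2}\ge-\omega>\frac1{16\|\chi'\|_\infty}.\qquad∎$$

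**Lemma 5 (Round trips).** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let $V_1,V_2$ be complementary unions of subnets with at least $n/4$ clients each. Let $A_z\subseteq V_1$ be disjoint nonempty groups, and define $w,\rho$ by (6). Suppose that each group completes a round trip in a window of length $t'$ with probability at most $1/4$. If $wN_0\ge C_2$, then $T^\star\gtrsim(t'+1)wN_0$.*

*Proof.* **The instance.** An odd block has one index $z$ for each group, with weight $|A_z|/(nw)$. That index is owned by the clients of $A_z$. An even block has a single index, owned by $V_2$. Set

$$\hat f_i(x)=\frac w2\|x\|^2+\begin{cases}\sum_{j\text{ odd}}U_{j,z}(x),&i\in A_z,\\[2pt] \frac{nw}{|V_2|}\sum_{j\text{ even}}U_{j,1}(x),&i\in V_2,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

The average of these functions is $wF$. The links of one client act on disjoint pairs of blocks, and $w\le1$. So every $\hat f_i$ is $\ell_0$-smooth with $\ell_0=1+4G_0$. Define

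$$f_i(x)=\frac{L\lambda^2}{\ell_0}\hat f_i(x/\lambda),\qquad\lambda=\frac{2\varepsilon\ell_0}{Lwc_0},\qquad M=\Big\lfloor\frac{c_0^2wN_0}{4\ell_0}\Big\rfloor.$$

Choose $C_2$ so that $M\ge17$. By Lemma 4, Assumption 1 holds, and $\|\nabla f(x)\|\ge2\varepsilon$ whenever $\Gamma_{2M}(x/\lambda)=0$. From here on, points are measured in units of $\lambda$.

At a client in a group, the oracle alters only the gradient of that client's active link with the largest index, if there is one. It multiplies this gradient by $1/\rho$ in a marked slot and by zero otherwise. All other clients have exact oracles. The estimate is unbiased, with variance at most

$$\Big(\frac{2\varepsilon G_0}{wc_0}\Big)^2\frac{1-\rho}\rho\le\sigma^2$$

for $C_1=\max\{1,(2G_0/c_0)^2\}$. Draw the $v_{j,z}$ independently and uniformly from the unit sphere.

**Information levels.** Fix all samples and marks. An *event* is a client's query in a slot or the server's step in a round. One event *precedes* another if information can travel from the first to the second through memory and permitted messages. This relation is transitive and depends only on the samples.

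Every event is $0$-informed. Inductively, a query *exposes* $(j,z)$ if it is $(j-1)$-informed, its client owns $(j,z)$, and its slot is marked in the case of odd $j$. An event is *$j$-informed* if the indices $z$ of block $j$ exposed by preceding queries satisfy $\sum_z\theta_{j,z}^2>1/2$.

Being $j$-informed passes from an event to all events that it precedes. It also implies being $(j-1)$-informed. Let $\mathrm{lev}(e)$ be the largest $j$ for which event $e$ is $j$-informed. Levels depend on neither the algorithm nor the vectors $v_{j,z}$.

**No algorithm outruns its level.** Fix a $T$-round algorithm and its random seed. Consider an ideal run in which the oracle at event $e$ first deletes all links with index greater than $\mathrm{lev}(e)+1$.

Let $x$ be the query or final output at $e$, and let $j>\mathrm{lev}(e)$. Let $Z$ be the set of indices in block $j$ that no query preceding $e$ exposes. Their squared weights sum to at least $1/2$.

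Every query preceding $e$ has level at most $j-1$, so its answer involves only links of index at most $j$. Such an answer can depend on $v_{j,z}$ only if the query exposes $(j,z)$. Indeed, in an unmarked slot an odd link $j$ is either inactive or is the largest active link and is suppressed. Hence $x$ is independent of $(v_{j,z})_{z\in Z}$.

Let $x'$ and $\Theta'$ be the restrictions of $x_j$ and $\Theta_j$ to $Z$. If $\Gamma_j(x)>0$, then $\|x'-\Theta'\|^2<1/4$, while $\|\Theta'\|^2\ge1/2$. This forces $x'\ne0$ and $\langle\Theta',x'/\|x'\|\rangle^2>1/4$. Given $x$, this squared inner product has mean at most $1/d'$. So $\mathbb P(\Gamma_j(x)>0)\le4/d'$.

Take $d'\ge800M(nKT+1)$. With probability at least $0.99$, every query and the output have $\Gamma_j=0$ for all $j$ above their level. In that case all deleted links are inactive, and the real and ideal runs coincide by induction over time. The success probability is therefore at most $0.01$ plus the probability that the server is $2M$-informed by round $T$.

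**Levels rise slowly.** Extend the samples and marks to all rounds. For $k\ge1$, let $R_k$ be the first round in which the server is $2k$-informed. It is finite almost surely.

Let $\mathcal F_r$ be generated by the marks and the $V_2$ samples up to round $r$, and the $V_1$ samples up to round $r-1$. Even blocks are exposed only in $V_2$, and an exposure first reaches the server through a sample in $V_2$. Hence $R_k$ is a stopping time for $(\mathcal F_r)$.

Suppose that $R_{k+1}\le R_k+t'$. Then exposures of block $2k+1$ with total squared weight above $1/2$ have reached the server by round $R_k+t'$. Each of them is a marked, $2k$-informed query in $V_1$.

No D2D edge joins the two sides, so such a query is preceded by a server step in a round at least $R_k$. Consider the last server step on a path into the query and the first server step on a path out of it. Both D2D segments have at most $Kt'$ hops. The query's group therefore completes a round trip in $[R_k,R_k+t']$.

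These round trips depend only on samples and marks that are fresh given $\mathcal F_{R_k}$. The expected squared weight of the groups that complete one is at most $1/4$. By Markov's inequality,

$$\mathbb P\big(R_{k+1}-R_k\ge t'+1\ \big|\ \mathcal F_{R_k}\big)\ge1/2.$$

The number of such gaps for $1\le k<M$ thus dominates a $\mathrm{Bin}(M-1,1/2)$ variable. By Hoeffding's inequality,

$$\mathbb P\big(R_M\le(t'+1)(M-1)/4\big)\le e^{-(M-1)/8}\le e^{-2}.$$

For $T\le(t'+1)(M-1)/4$, the success probability averaged over the $v_{j,z}$ is at most $0.01+e^{-2}<2/3$. Some fixed choice of these vectors therefore defeats the algorithm. ∎

**Lemma 6 (Ball growing).** *Let $A$ be a set of clients and $R\ge0$ an integer. There are disjoint sets $Q$ of total size at least $|A|/4$ whose $R$-neighborhoods satisfy $|Q^+|\le4|Q|$ and $Q^+\subseteq B(i,(2\log_2n+1)R)$ for some $i\in A$.*

*Proof.* Start with the set $W$ of all clients. While $A\cap W$ is nonempty, choose $i$ in it and the least $r\in\{0,2R,4R,\dots\}$ with

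$$|B(i,r+2R)\cap W|\le2|B(i,r)\cap W|.$$

Each failure more than doubles the count, so $r\le2R\log_2n$. Record $Q=B(i,r)\cap W$ and remove $B(i,r+2R)$ from $W$.

The removed clients include $A$ and number at most $2\sum|Q|$. Hence $\sum|Q|\ge|A|/2$. Recorded sets are more than $2R$ hops apart, so their neighborhoods $Q^+$ are disjoint. These neighborhoods consist of removed clients, which gives $\sum|Q^+|\le2\sum|Q|$. Discarding the sets with $|Q^+|>4|Q|$ loses at most half of the total size. ∎
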